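# Asynchronous Couplings Yield Tighter Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inserting idle steps into a Markov decision process, with the discount adjusted to match, changes neither its optimal values nor its optimal actions. The bisimulation metric is itself an optimal value function, so one may ask whether it too is unchanged. We show that it is not, and we determine how small it can be made. Its infimum over all time changes is a pseudometric, equal to the optimal value function of a coupling in which two copies of the model run at different speeds. This is also the least pseudometric for which every stopping game on the model with Lipschitz payoffs has a Lipschitz value. Its kernel is still bisimilarity, and it satisfies the usual bound on optimal values and, up to a constant, on aggregation error. Yet it can be exponentially smaller than the usual metric, even for deterministic models. The results hold for continuous state spaces.

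## 1 INTRODUCTION

Markov decision processes (MDPs) describe an agent acting in a random environment. When there are too many states to treat separately, one tries to group those that behave alike. Bisimulation specifies when two states behave identically (Larsen & Skou, 1991; Givan et al., 2003), and the bisimulation metric measures how nearly they do so (Ferns et al., 2004; Ferns et al., 2011). The metric bounds both the difference in optimal values and the error caused by merging states. A smaller metric with the same guarantees would justify more merging.

Ferns and Precup (2014) proved that the bisimulation metric $\rho$ is an optimal value function. Two copies of the MDP are run together, a controller tries to make their rewards differ, and the copies are coupled so as to hinder the controller as much as possible. In this construction the two copies always move at the same moment.

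Optimal values, however, do not depend on the clock. A model may be made to idle, at a rate that varies with the state and the action, and its values stay the same provided that idle steps are neither rewarded nor discounted. This suggests a question that does not appear to have been asked: *how small can the bisimulation distance between two states be made by a change of clock?*

This work answers that question. The answer is a pseudometric $\alpha$, which we identify both as the optimal value function of an asynchronous coupling and as the least pseudometric that passes Lipschitz continuity from the payoffs of a stopping game to its value (Theorem 3.2). It has the same kernel as $\rho$ and keeps the guarantees mentioned above (Theorems 3.6 and 3.8). The gain can be large. In a deterministic MDP with $n+2$ states and discount factor $c$, where the ordinary coupling is unique, two states can have $\rho\ge c^n$ and $\alpha\le 2^{-n}$. Existing algorithms can already obtain much of this gain: the ordinary metric of the model that idles with probability $1/2$ is within a factor $1+1/(1-c)$ of $\alpha$ (Theorem 3.5).

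Section 2 fixes notation and recalls the results we need. Section 3 constructs the new metric and compares it with the old one. Section 4 discusses earlier work, and Section 5 lists the questions that remain.

## 2 BACKGROUND

### 2.1 DISCOUNTED MARKOV DECISION PROBLEMS

Fix an MDP $\mathcal M=(S,\mathcal B_S,A,(P_a)_{a\in A},r)$ with a standard Borel state space, finitely many actions, Markov kernels $P_a$, and measurable rewards $r_a:S\to[0,1]$. Fix a discount factor $c\in(0,1)$ and put $H=1/(1-c)$. We write $\mu(f)$ for the integral of $f$ against $\mu$. The optimal value function $v^*$, normalized to lie in $[0,1]$, is the unique bounded measurable solution of
$$v(x)=\max_{a\in A}\,[(1-c)r_a(x)+c\,P_a(x)(v)].$$

Let $T$ be a monotone contraction in the uniform norm, with fixed point $w$. Iterating $T$ shows that $T(u)\le u$ implies $w\le u$, and that $T(u)\ge u$ implies $w\ge u$. We refer to this as *comparison*.

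### 2.2 THE KANTOROVICH METRIC

Let $\Lambda(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$, and let $\mathcal K(d)(\mu,\nu)=\inf_{\lambda\in\Lambda(\mu,\nu)}\lambda(d)$. We call $f$ *$d$-Lipschitz* if $|f(x)-f(y)|\le d(x,y)$ for all $x,y$. The following facts come from Theorems 4.1, 5.10 and 5.20 and Corollary 5.22 of (Villani, 2009).

**Theorem 2.1.** *Let $X$ be Polish and let $d$ be bounded and continuous on $X\times X$. Then $\mathcal K(d)$ is jointly weakly continuous, and the infimum is attained by a coupling that can be chosen as a Borel function of $(\mu,\nu)$. If $d$ is a pseudometric, then $\mathcal K(d)(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over all $d$-Lipschitz $f$.*

### 2.3 BISIMULATION METRICS

The next statement combines Theorems 2.5, 2.6 and 3.3 of (Ferns & Precup, 2014). The first two of these are due to Ferns et al. (2011; 2014).

**Theorem 2.2.** *Some Polish topology generating $\mathcal B_S$ makes every $r_a$ continuous and every $P_a$ weakly continuous. The operator*
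$$F(d)(x,y)=\max_{a\in A}\,[(1-c)|r_a(x)-r_a(y)|+c\,\mathcal K(d)(P_a(x),P_a(y))]$$
*has a unique bounded continuous fixed point $\rho$. It is a 1-bounded pseudometric whose kernel is bisimilarity, and $v^*$ is $\rho$-Lipschitz. Moreover, $\rho$ is the least optimal value function among the MDPs on $S\times S$ that have rewards $(1-c)|r_a(x)-r_a(y)|$ and transitions in $\Lambda(P_a(x),P_a(y))$.*

We fix such a topology and let $\mathcal C$ be the set of continuous functions $S\times S\to[0,1]$.

### 2.4 DISCOUNTING AS TERMINATION

To let the discount vary with the state, we treat it as a probability of continuing. Let $I$ be a separate copy of $[0,1]$, and write $\bar N=N\sqcup I$ for any space $N$. Extend a function $v$ on $N$ to $\bar N$ by $\bar v(u)=u$ for $u\in I$. Extend a function $d$ on $N\times N$ by $\bar d(u,u')=|u-u'|$ on $I\times I$, and by $\bar d=1$ on *mixed* pairs, those with exactly one coordinate in $I$.

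An *episodic MDP* $\mathcal N$ consists of a standard Borel space $N$ and Markov kernels $R_a$ from $N$ to $\bar N$ with $\inf_{a,n}R_a(n)(I)>0$. Landing at $u\in I$ ends the episode with payoff $u$. Its optimal value function $v_{\mathcal N}$ and bisimulation metric $\rho_{\mathcal N}$ are defined by the contractive equations
$$v(n)=\max_a R_a(n)(\bar v),\qquad d(n,n')=\max_a\mathcal K(\bar d)(R_a(n),R_a(n')).$$

The second equation is solved among continuous $[0,1]$-valued functions, for a Polish topology on $N$ making the $R_a$ weakly continuous. To obtain one, apply Theorem 2.2 on $\bar N$, with the points of $I$ absorbing and with reward $0$ on $N$ and $(1+u)/2$ at $u\in I$. The solution is the limit of the iterates of $0$, so it does not depend on the topology.

The *episodic form* of $\mathcal M$ has kernels
$$Q_a(x)=c\,P_a(x)+(1-c)\,\delta_{r_a(x)}.$$
Its optimal value function is $v^*$, and its bisimulation metric is $\rho$. To see the latter, note that a coupling of $Q_a(x)$ and $Q_a(y)$ gives equal mass to $S\times I$ and $I\times S$. Rematching that mass within $S\times S$ and $I\times I$ cannot raise the cost. Hence $F(d)(x,y)=\max_a\mathcal K(\bar d)(Q_a(x),Q_a(y))$ for $d\in\mathcal C$.

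## 3 AN ASYNCHRONOUS BISIMULATION VALUE FUNCTION

For a kernel $L$ and a *speed* $s\ge0$, write
$$L^s(x)=\delta_x+s\,(L(x)-\delta_x).$$
For $s\le1$ this kernel takes a step of $L$ with probability $s$ and idles otherwise. A change of clock chooses a speed at each step, and may use extra memory to do so.

**Definition 1** (Retiming). *A* retiming *of $\mathcal M$ is an episodic MDP $\mathcal N$ together with a measurable surjection $p:N\to S$, extended by the identity on $I$, with the following property. For every $a$ and $n$, the image of $R_a(n)$ under $p$ is $Q_a^s(p(n))$ for some $s=s_a(n)>0$.*

If $x=p(n)$, then
$$R_a(n)(\bar v^*\circ p)-v^*(x)=s_a(n)\,[Q_a(x)(\bar v^*)-v^*(x)].$$
Thus $v_{\mathcal N}=v^*\circ p$, and $n$ has the same optimal actions as $x$. We want to minimize $\rho_{\mathcal N}$ over all retimings. Only the ratio between the speeds of the two copies will matter, which leads to the following extension of the couplings of Ferns and Precup.

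**Definition 2** (Asynchronous Coupling). *An* asynchronous coupling *is a family $K=(K_a)_{a\in A}$ of Markov kernels from $S\times S$ to $\bar S\times\bar S$ such that*
$$K_a(x,y)\in\Lambda(Q_a^s(x),Q_a^{1-s}(y))\quad\text{for some }s=s_a(x,y)\in[0,1].$$
*The episodic MDP $\mathcal M(K)$ moves according to $K$ until it leaves $S\times S$. It then pays $|u-u'|$ if both copies have ended, at $u$ and $u'$, and pays $1$ if only one has. Its optimal value function is denoted by $v(K)$.*

So $v(K)$ solves $w(x,y)=\max_aK_a(x,y)(\bar w)$. The two copies end with probabilities $s(1-c)$ and $(1-s)(1-c)$. Every $\lambda\in\Lambda(Q_a^s(x),Q_a^{1-s}(y))$ therefore satisfies
$$\lambda(S\times S)\le\tfrac{1+c}{2},\qquad \lambda(\text{mixed pairs})\ge(1-c)\,|2s-1|.\tag{1}$$
Optimizing the speed together with the coupling gives, for $d\in\mathcal C$, the operator
$$G(d)(x,y)=\max_{a\in A}\ \min_{s\in[0,1]}\ \mathcal K(\bar d)(Q_a^s(x),Q_a^{1-s}(y)).$$
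The expression being minimized is continuous in $(s,x,y)$ by Theorem 2.1. Hence the minimum is attained and $G$ maps $\mathcal C$ into itself. By (1), $G$ is a monotone contraction with modulus $(1+c)/2$. We denote its fixed point by $\alpha$.

### 3.1 RESCALING AND STOPPING GAMES

We need two further ingredients. The first changes both speeds by a common factor.

**Lemma 3.1.** *Let $L$ be $P_a$ or $Q_a$, and let $\lambda\in\Lambda(L^s(x),L^t(y))$. Let $k>0$ satisfy $k\le1$ or $k(s+t)\le1$. Then there is a $\lambda'\in\Lambda(L^{ks}(x),L^{kt}(y))$ such that, for every bounded measurable $d$,*
$$\lambda'(d)-d(x,y)=k\,[\lambda(d)-d(x,y)].$$

*Proof.* Take $\lambda'=\delta_{(x,y)}+k(\lambda-\delta_{(x,y)})$. The marginals and the identity follow by linearity. Only the mass at $(x,y)$ could be negative. It equals $1-k(1-\lambda\{(x,y)\})$, and $1-\lambda\{(x,y)\}\le\min(1,s+t)$. □

The second is a class of decision problems on $\mathcal M$, defined without reference to clocks or couplings.

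**Definition 3** (Stability). *A* stopping game *consists of a nonempty set $B\subseteq A$, a 1-Lipschitz map $\varphi:[0,1]\to[0,1]$, and measurable payoffs $g\le h$ from $S$ to $[0,1]$. Its* value *is the unique bounded measurable solution of*
$$v(x)=\min\Big\{h(x),\ \max\Big\{g(x),\ \max_{a\in B}\,[(1-c)\varphi(r_a(x))+c\,P_a(x)(v)]\Big\}\Big\}.$$
*A symmetric function $d:S\times S\to[0,\infty)$ is* stable *if every stopping game with $d$-Lipschitz payoffs has a $d$-Lipschitz value.*

These are controlled versions of the games of Dynkin (1969). The controller uses actions in $B$, earns the rewards $\varphi(r_a)$, and may quit for the payoff $g$. An opponent may end play by paying $h$. The choice $B=A$, $\varphi=\mathrm{id}$, $g=0$, $h=1$ gives the value $v^*$.

### 3.2 THE BEST CLOCK AS A VALUE FUNCTION

**Theorem 3.2.** *The function $\alpha$ is a pseudometric, and it has the following three descriptions.*

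1. *There is an asynchronous coupling $K^*$ with $\alpha=v(K^*)=\min_K v(K)$.*
2. *For all $x,y\in S$, we have $\alpha(x,y)=\inf\rho_{\mathcal N}(n,n')$. The infimum is over all retimings $(\mathcal N,p)$ and all $n,n'$ with $p(n)=x$ and $p(n')=y$.*
3. *$\alpha$ is the least stable pseudometric on $S$.*

No regularity is required of the competing pseudometrics in part 3. The proof rests on two lemmas that relate stability to $G$. They will also give the triangle inequality.

**Lemma 3.3.** *If $d\in\mathcal C$ is symmetric and $G(d)\le d$, then $d$ is stable.*

*Proof.* Let $v$ be the value of a stopping game with $d$-Lipschitz payoffs, and extend it to $\bar S$ by $v=\varphi$ on $I$. Put $D(z,z')=v(z)-v(z')-\bar d(z,z')$. Then $D\le0$ outside $S\times S$. Suppose that $M=\sup D>0$, and take any $(x,y)$ with $D(x,y)>0$.

We have $v(x)>g(x)$, since otherwise $v(x)-v(y)\le g(x)-g(y)\le d(x,y)$. Likewise $v(y)<h(y)$. The first fact gives an $a\in B$ with $Q_a(x)(v)\ge v(x)$. The second gives $Q_a(y)(v)\le v(y)$ for the same $a$.

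Since $G(d)\le d$, there are $s$ and $\lambda\in\Lambda(Q_a^s(x),Q_a^{1-s}(y))$ with $\lambda(\bar d)\le d(x,y)$. By (1),
$$D(x,y)\le Q_a^s(x)(v)-Q_a^{1-s}(y)(v)-\lambda(\bar d)=\lambda(D)\le\tfrac{1+c}{2}M.$$
Taking the supremum over such pairs contradicts $M>0$. □

**Lemma 3.4.** *If $d\in\mathcal C$ is a stable pseudometric, then $G(d)\le d$.*

*Proof.* Suppose that $G(d)(x,y)>d(x,y)$, with the maximum attained at $a$. Write $\Gamma f(z)=Q_a(z)(f)-f(z)$. Since $\bar d$ is a continuous pseudometric, Theorem 2.1 gives
$$\min_{s\in[0,1]}\ \sup_f\ \big[f(x)-f(y)+s\,\Gamma f(x)-(1-s)\,\Gamma f(y)\big]>d(x,y),$$
where $f$ ranges over the convex set of $\bar d$-Lipschitz functions. The bracket is affine in each of $s$ and $f$, and $[0,1]$ is compact. By the minimax theorem (Fan, 1953), a single $f$ makes the bracket exceed $d(x,y)$ at both $s=0$ and $s=1$. With $\eta=d(x,y)-f(x)+f(y)\ge0$, this says that $\Gamma f(x)>\eta$ and $\Gamma f(y)<-\eta$.

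Let $f'=\max\{f,\ f(x)+\eta-\bar d(x,\cdot)\}$. This function is $\bar d$-Lipschitz and satisfies $f\le f'\le f+\eta$. Moreover $f'(x)=f(x)+\eta$ and $f'(y)=f(y)$. Hence, for some $\varepsilon>0$,
$$f'(x)-f'(y)=d(x,y),\qquad \Gamma f'(x)>2\varepsilon,\qquad \Gamma f'(y)<-2\varepsilon.$$
As $\bar d\le1$, we may add a constant so that $f'$ takes values in $[0,1]$.

Consider the game with $B=\{a\}$, $\varphi=f'|_I$, $g=\max(0,f'-\varepsilon)$ and $h=\min(1,f'+\varepsilon)$. Its payoffs are $d$-Lipschitz. Its value $v$, extended by $\varphi$, satisfies $|v-f'|\le\varepsilon$ on $\bar S$. Therefore
$$1\ge Q_a(x)(v)>f'(x)+\varepsilon,\qquad 0\le Q_a(y)(v)<f'(y)-\varepsilon.$$
It follows that $v(x)=h(x)=f'(x)+\varepsilon$ and $v(y)=g(y)=f'(y)-\varepsilon$. Thus $v(x)-v(y)=d(x,y)+2\varepsilon$, contradicting stability. □

*Proof of Theorem 3.2.* **Part 1.** Let $s_a(x,y)$ be the least minimizing speed for action $a$ in the definition of $G(\alpha)(x,y)$. The set $\{s_a\le t\}$ is the set on which the minima over $[0,t]$ and $[0,1]$ agree. It is closed, so $s_a$ is measurable.

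The Borel choice of optimal couplings in Theorem 2.1 now gives an asynchronous coupling $K^*$ with
$$\alpha(x,y)=\max_aK_a^*(x,y)(\bar\alpha).\tag{2}$$
Hence $\alpha=v(K^*)$. Every asynchronous coupling $K$ satisfies $\alpha(x,y)\le\max_aK_a(x,y)(\bar\alpha)$, so $\alpha\le v(K)$ by comparison.

**Part 2.** Let $(\mathcal N,p)$ be a retiming, and let $\kappa=\sup_{a,n}R_a(n)(N)<1$. The function $D=\bar\alpha\circ(p\times p)-\bar\rho_{\mathcal N}$ vanishes outside $N\times N$, so $M=\sup D\ge0$.

Fix $n,n'$ with images $x,y$, and let $a$ attain the maximum in $G(\alpha)(x,y)$. Every coupling of $Q_a^s(x)$ and $Q_a^t(y)$ with $s+t=1$ has $\bar\alpha$-cost at least $\alpha(x,y)$. By Lemma 3.1 with $k=1/(s+t)$, the same holds for all $s,t>0$. Apply this to the image under $p\times p$ of a coupling $\lambda$ of $R_a(n)$ and $R_a(n')$ that is optimal for $\bar\rho_{\mathcal N}$. Since $\lambda(\bar\rho_{\mathcal N})\le\rho_{\mathcal N}(n,n')$, we obtain
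$$D(n,n')\le\lambda(D)\le\kappa M.$$
Hence $M=0$, and $\alpha(x,y)\le\rho_{\mathcal N}(n,n')$.

For the converse, fix $\varepsilon\in(0,1)$ and set
$$K_a(x,y)=(1-\varepsilon)K_a^*(x,y)+\varepsilon\,Q_a^{1/2}(x)\otimes Q_a^{1/2}(y).$$
This is an asynchronous coupling in which both speeds are at least $\varepsilon/2$. Its Bellman operator moves $\alpha$ by at most $\varepsilon$, so $v(K)\le\alpha+2H\varepsilon$ by (1).

Let $N=S\sqcup(S\times S\times\{1,2\})$, with $p(x)=x$ and $p(x_1,x_2,i)=x_i$. On $S$, put $R_a=Q_a$. From $(x_1,x_2,i)$, draw $(Z_1,Z_2)$ according to $K_a(x_1,x_2)$. Move to $(Z_1,Z_2,i)$ if both coordinates lie in $S$, and to $Z_i$ otherwise. This defines a retiming.

Put $w(x,y)=\rho_{\mathcal N}((x,y,1),(x,y,2))$. Using the same draw for $i=1$ and $i=2$ shows that $w(x,y)\le\max_aK_a(x,y)(\bar w)$. By comparison, $w\le v(K)\le\alpha+2H\varepsilon$. Now let $\varepsilon\to0$.

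**Part 3.** The operator $G$ preserves symmetry. It also preserves vanishing on the diagonal, as one sees by taking $s=1/2$ and the diagonal coupling. So $\alpha$ has both properties, and it is stable by Lemma 3.3.

Let $d$ be any stable function. Let $\mathcal F$ consist of the functions $S\to[0,1]$ that are Lipschitz for both $d$ and $\alpha$, and put
$$e(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|.$$
Then $e$ is a pseudometric with $e\le\min(d,\alpha)$. It is continuous, because $|e(x,y)-e(x',y')|\le\alpha(x,x')+\alpha(y,y')$. The $e$-Lipschitz functions into $[0,1]$ are exactly the members of $\mathcal F$, so $e$ is stable.

Lemma 3.4 and comparison give $\alpha\le e$. Therefore $\alpha=e\le d$. The case $d=\alpha$ shows that $\alpha$ is a pseudometric. □

For a finite MDP, the inner minimum in $G$ is a transportation problem with one extra variable, since the marginals are affine in $s$. Thus $\alpha$ can be computed to accuracy $\varepsilon$ in $\lceil 2H\ln(1/\varepsilon)\rceil$ sweeps, each solving $|A||S|^2$ linear programs. This is about twice the corresponding number of sweeps for $\rho$.

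### 3.3 UNIFORM SLOWDOWN

The simplest retimings are again ordinary discounted MDPs. For $q\in(0,1]$, let $\mathcal M^q$ have rewards $r$, kernels $P_a^q$, and discount factor $c_q=c/(c+q(1-c))$. Its episodic form has kernels $Q_a^s$ with $s=qc_q/c$. Let $\rho^q$ be its bisimulation metric, and put $\sigma=\rho^{1/2}$. Since $c_{1/2}=2c/(1+c)$,
$$(1+c)\,\sigma(x,y)=\max_a\big[(1-c)|r_a(x)-r_a(y)|+2c\,\mathcal K(\sigma)(P_a^{1/2}(x),P_a^{1/2}(y))\big].\tag{3}$$

**Theorem 3.5.** *The metric $\rho^q$ is nondecreasing in $q$ and equals $\sigma$ for all $q\le1/2$. Moreover,*
$$\alpha\le\sigma\le\rho\qquad\text{and}\qquad\sigma\le(H+1)\,\alpha.$$

*Proof.* Let $F_q$ be the operator of Theorem 2.2 for $\mathcal M^q$. At a pair $(x,y)$,
$$F_q(d)-d=\frac{qc_q}{c}\max_a\big[(1-c)(|r_a(x)-r_a(y)|-d)+c\,E_a^q\big],$$
where $E_a^q=[\mathcal K(d)(P_a^q(x),P_a^q(y))-d(x,y)]/q$. Lemma 3.1 with $k=q'/q$ gives $E_a^{q'}\le E_a^q$ whenever $q'\le q$ or $q'\le1/2$. In either case $F_{q'}(\rho^q)\le\rho^q$, and so $\rho^{q'}\le\rho^q$. This proves the first assertion and $\sigma\le\rho$. Theorem 3.2 gives $\alpha\le\sigma$.

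Taking $q=c/(1+c)$ shows that $\sigma$ is the bisimulation metric of the episodic kernels $Q_a^{1/2}$. Let $e=\min(1,(H+1)\alpha)$. By comparison, it remains to find, for each $a,x,y$, a coupling of $Q_a^{1/2}(x)$ and $Q_a^{1/2}(y)$ whose $\bar e$-cost is at most $e(x,y)$. We may assume that $e(x,y)<1$.

Let $\lambda=K_a^*(x,y)$ have speeds $s$ and $1-s$. Suppose that $m=2s-1\ge0$, the other case being symmetric. We have $\bar e\le(H+1)\bar\alpha$ everywhere, with slack $H$ on mixed pairs. So (1) and (2) give $\lambda(\bar e)\le e(x,y)-m$. The measure
$$\frac{\lambda+m\,\delta_x\otimes Q_a(y)}{1+m}$$
has both speeds equal to $1/2$, and its $\bar e$-cost is at most $e(x,y)$. □

**Remark 1.** *A factor of order $H$ is necessary.* Take states $x,y,z$ with rewards $1,1,0$, where $z$ is absorbing. There are two actions, and both send $x$ to $y$. The first fixes $y$, and the second sends $y$ to $z$. Moving only the first copy shows that $\alpha(x,y)\le1-c$. On the other hand, $v^*=(1,1,0)$ is $\sigma$-Lipschitz. Using it as a test function in (3), for the second action, gives $\sigma(x,y)\ge c/(1+c)$.

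### 3.4 THE SIZE OF THE GAIN

We next show that retiming never identifies states that are not bisimilar, and bound how close it can bring them. Put
$$b=\frac1c,\qquad\beta_1=\frac{\ln b}{\ln(1+b)},\qquad\beta_2=\frac{\ln b}{\ln(2+b)}.$$

**Theorem 3.6.** *Every MDP satisfies $\rho\le2b\,\sigma^{\beta_2}$. Consequently $\alpha$, $\sigma$ and $\rho$ are uniformly equivalent, and the kernel of each is bisimilarity. Every deterministic MDP satisfies $\rho\le5b^2\sigma^{\beta_1}$.*

*Proof.* Since $P_a(x)=2P_a^{1/2}(x)-\delta_x$, duality gives
$$\mathcal K(\sigma)(P_a(x),P_a(y))\le2\,\mathcal K(\sigma)(P_a^{1/2}(x),P_a^{1/2}(y))+\sigma(x,y).$$
Hence $F(\sigma)\le(1+2c)\sigma$ by (3). Also $F(k\sigma)\le kF(\sigma)$ for $k\ge1$. So for all $n\ge0$,
$$\rho\le F^n(\sigma)+c^n\le c^n\,[1+(2+b)^n\sigma].$$
Where $\sigma=0$, let $n\to\infty$. Elsewhere, take the largest $n$ with $(2+b)^n\sigma\le1$. Then $c^{n+1}\le\sigma^{\beta_2}$, which gives the first bound. The stated consequences follow from Theorems 2.2 and 3.5.

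Now suppose that $P_a(x)=\delta_{ax}$. Between two uniform two-point distributions, one of the two matchings is an optimal coupling. So (3) implies that each pair $(x,y)$ satisfies at least one of
$$\text{(i) }\ \sigma(ax,ay)\le b\,\sigma(x,y),\qquad\text{(ii) }\ \sigma(ax,y)+\sigma(x,ay)\le(1+b)\,\sigma(x,y).$$
Call $x$ and $y$ *$\ell$-linked* if there is a chain $x=z_0,\dots,z_m=y$ whose steps each have $\sigma$-length at most $\ell$ and whose total length is at most $2\ell$. We claim that $ax$ and $ay$ are then $(1+b)\ell$-linked.

If every step satisfies (i), apply $a$ to the whole chain. Otherwise let $(z_{i-1},z_i)$ and $(z_{j-1},z_j)$ be the first and last steps that fail (i). Both satisfy (ii).

- If $i<j$, use the chain $az_0,\dots,az_{i-1},z_i,\dots,z_{j-1},az_j,\dots,az_m$. Each step is at most $1+b$ times as long as the one it replaces.
- If $i=j$, use the chain $az_0,\dots,az_{i-1},z_i,z_{i-1},az_i,\dots,az_m$. Each step has length at most $(1+b)\ell$. The three middle steps total at most $(2+b)\sigma(z_{i-1},z_i)$, so the whole chain has length at most $2b\ell+2\ell$.

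This proves the claim. Any $t$ actions therefore take $x,y$ to states at $\sigma$-distance at most $2(1+b)^t\sigma(x,y)$. By (3), their reward difference, multiplied by $1-c$, is at most $1+c$ times that distance. In a deterministic MDP, $\rho$ is the largest discounted sum of these scaled differences over all action sequences. Since $c(1+b)=1+c$,
$$\rho\le c^n+2(1+c)\,\sigma\sum_{t<n}(1+c)^t\le c^n\,[1+2(1+b)^{n+1}\sigma].$$
Where $\sigma>0$, the largest $n$ with $(1+b)^n\sigma\le1$ gives $\rho\le b(3+2b)\sigma^{\beta_1}\le5b^2\sigma^{\beta_1}$. □

The following example shows that the gain can be exponential, and that the deterministic exponent is exact.

**Proposition 3.7.** *For every $c$ and $n\ge1$ there is a deterministic MDP on $\{0,\dots,n+1\}$ such that, for all $i<j$,*
$$\rho(i,j)\ge c^n,\qquad\alpha(i,j)\le\sigma(i,j)\le\sum_{k=i}^{j-1}(1+b)^{k-n}.$$
*In particular, no bound $\rho\le C\sigma^\beta$ with $\beta>\beta_1$ and $C$ depending only on $c$ holds for all deterministic MDPs.*

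*Proof.* The reward is $1$ at state $n+1$ and $0$ elsewhere. One action fixes every state. For $0\le k<n$, action $k$ sends the states $j\le k$ to $k+2$, and the states $j>k$ to $k$.

Given $i<j$, play the actions $i,i+1,\dots,n-1$ in order. Exactly one copy is then at $n+1$. Fixing both states from then on gives $\rho(i,j)\ge c^{n-i}$.

Let $d$ be the path metric with $d(k,k+1)=d_k=(1+b)^{k-n}$. By comparison, it suffices to show that the bracket in (3), with $d$ in place of $\sigma$, is at most $(1+c)d$. The bracket is a pseudometric, so we need only check the pairs $(k,k+1)$.

An action other than $k$ either merges these two states or fixes both. Then the reward difference and the transport cost are each at most $d_k$, as required. Under action $k$ the rewards agree, and the two distributions are $\frac12(\delta_k+\delta_{k+2})$ and $\frac12(\delta_{k+1}+\delta_k)$. The bracket is then at most $c\,d_{k+1}=(1+c)d_k$.

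Finally, $\sigma(0,1)\le d_0$ and $\rho(0,1)\ge c^n=d_0^{\beta_1}$, where $d_0\to0$ as $n\to\infty$. □

### 3.5 VALUES AND AGGREGATION

It remains to check that the smaller distances can be used as the larger ones are. This is not automatic for aggregation, because $\alpha$ does not bound differences in action values. In Remark 1, the second action is optimal at $x$ and loses almost everything at $y$, although $\alpha(x,y)\le1-c$. We show that this cannot happen once the distance is below a constant multiple of $1-c$.

Consider a countable measurable partition of $S$, with a probability measure $\xi_C$ on each block $C$. The *aggregate MDP* has the blocks as its states, and its rewards and transitions at $C$ are the $\xi_C$-averages of those of $\mathcal M$. Let $\hat v$ be its normalized optimal value function.

**Theorem 3.8.** *For all $x,y\in S$, $|v^*(x)-v^*(y)|\le\alpha(x,y)$. If every block has $\alpha$-diameter at most $\varepsilon$, then the following also hold.*

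1. *Choose a state in each block, and play one of its optimal actions throughout that block. The normalized value of this policy is at least $v^*-5H\varepsilon$.*
2. *$|\hat v(C)-v^*(x)|\le6H\varepsilon$ whenever $x\in C$.*

*Proof.* The first assertion is an instance of stability, and it implies that $\bar v^*$ is $\bar\alpha$-Lipschitz. For the rest we may assume that $H\varepsilon\le1/5$, since all values lie in $[0,1]$.

Write $\Delta_a(y)=v^*(y)-Q_a(y)(\bar v^*)\ge0$. Let $x$ and $y$ share a block, let $a$ be optimal at $x$, and let $K_a^*(x,y)$ have speeds $s$ and $1-s$. By (2),
$$v^*(x)-v^*(y)+(1-s)\Delta_a(y)=Q_a^s(x)(\bar v^*)-Q_a^{1-s}(y)(\bar v^*)\le\varepsilon.$$
Hence $(1-s)\Delta_a(y)\le2\varepsilon$. By (1) and (2), $|2s-1|\le H\varepsilon\le1/5$. So $1-s\ge2/5$ and $\Delta_a(y)\le5\varepsilon$. The policy thus loses at most $5\varepsilon$ per step, which proves part 1.

Put $u(C)=\xi_C(v^*)$, which is within $\varepsilon$ of $v^*$ on $C$. The aggregate backup of $u$ at $C$ under action $a$ is within $c\varepsilon$ of $u(C)-\xi_C(\Delta_a)$. We have shown that $0\le\min_a\xi_C(\Delta_a)\le5\varepsilon$. The aggregate Bellman operator therefore moves $u$ by at most $(5+c)\varepsilon$, and
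$$|\hat v(C)-v^*(x)|\le(5+c)H\varepsilon+\varepsilon=6H\varepsilon.\qquad\square$$

The order $H\varepsilon$ is the one obtained for $\rho$ in (Ferns et al., 2004), but far fewer blocks may now be needed. Take $n=\lfloor H/2\rfloor$ in Proposition 3.7. All $n+2$ states are at $\rho$-distance at least $1/2$ from one another, so $\rho$ justifies no merging. The set $\{0,\dots,m\}$, however, has $\alpha$-diameter at most $2^{m-n}$. Theorem 3.8 thus certifies an aggregate with error $\eta$ and only $O(\log(H/\eta))$ states.

## 4 RELATED WORK

The closest work is that of Ferns and Precup (2014), whose selection and comparison argument we follow in part 1 of Theorem 3.2. A coupling description for finite Markov chains appears earlier in (Chen et al., 2012). Later work expresses bisimulation metrics through simple stochastic games (Bacci et al., 2019), bicausal optimal transport (Calo et al., 2024), and robust MDPs (Suilen & Pérez, 2026). These constructions all move the two copies simultaneously, and they describe the usual metric. Any algorithm for that metric computes $\sigma$ when applied to $\mathcal M^{1/2}$.

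Several of our tools are borrowed. Value-preserving self-loops go back to the data transformation of Schweitzer (1971), and coupling lazy chains by moving one at a time is standard (Levin & Peres, 2017). The effect of idleness on transport cost, for a fixed graph metric, has been studied in connection with Ricci curvature (Lin et al., 2011; Bourne et al., 2018; Cushing & Kamtue, 2019). Lemma 3.1 and the first assertion of Theorem 3.5 adapt observations from that literature. Münch and Wojciechowski (2019) express curvature through Lipschitz functions that are tight at a given pair, and relate it to gradient estimates. Lemma 3.4 uses such functions too, and Lemma 3.3 is a discrete form of doubling the variables (Crandall et al., 1992). In the curvature setting the metric is given and the two copies share a time scale. Here both the metric and the relative speed are unknowns.

Insensitivity to idle steps is also the purpose of weak and branching bisimulation (Baier & Hermanns, 1997). Quantitative versions include the weak bisimulation metric of Desharnais et al. (2002), the stutter trace distances of Bacci et al. (2015), and the approximate relations of Spork et al. (2024). These aim at a coarser equivalence on labelled systems. Lax, on-policy and value-based metrics for MDPs also change the equivalence (Taylor et al., 2008; Castro, 2020; Le Lan et al., 2021), whereas the kernel of $\alpha$ remains bisimilarity.

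One can shrink $\rho$ trivially while keeping its kernel and its bound on $v^*$, by taking $\max(|v^*(x)-v^*(y)|,\varepsilon\rho(x,y))$. A claim of minimality is therefore meaningful only relative to a class of decision problems. Part 3 of Theorem 3.2 is such a claim, for stopping games.

## 5 CONCLUSIONS AND FUTURE WORK

The bisimulation metric depends on the clock of an MDP, although the optimal values do not. Minimizing over clocks gives a metric that is again an optimal value function and is exactly the least one respected by stopping games. The minimization may reduce distances exponentially. Apart from a factor of at most $H+1$, the whole reduction is achieved by replacing $P_a(x)$ with $\frac12(\delta_x+P_a(x))$ and $c$ with $2c/(1+c)$.

We have determined the best Hölder exponent relating $\rho$ to $\sigma$ only for deterministic models. For general MDPs our results place it between $\beta_2$ and $\beta_1$, which differ by a factor of at most $\log_2 3$. We also do not know the least metric that results when only the controller is allowed to stop. Finally, our examples are worst cases, and experiments are needed to learn how much is gained on models that arise in practice.
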